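# How Cross-Entropy Selects the Dimension of Tied Embeddings: A Spectral Study on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

How many directions does cross-entropy keep when it memorizes a graph with no built-in geometry? We answer this question for tied embeddings trained with the full softmax, without a bottleneck or a regularizer, on a uniformly random $d$-regular graph of fixed degree $d\ge3$. With high probability as the number of nodes $n$ grows, the optimal centered Gram matrix is an explicit soft-thresholding of the adjacency matrix, up to a vanishing relative error in nuclear norm. The threshold keeps about $r=Cn^{2/5}(\log n)^{3/5}$ top eigenvectors, and we determine both $C$ and the limiting spectrum. The exact rank lies between $(1-o(1))r$ and $n^{7/10+o(1)}$. These results hold for sparse targets and for every fixed label-smoothing strength below one. We also show that, around all but a vanishing fraction of nodes, the embeddings recover graph distances and shortest paths up to any fixed number of hops.

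## 1 Introduction

Word and node embeddings are commonly explained as factorizations of a matrix of co-occurrence statistics (Levy & Goldberg, 2014; Qiu et al., 2018). Quadratic approximations of the loss make this link explicit (Jaffe et al., 2020; Karkada et al., 2025; 2026). In these accounts, the user decides how many of the leading directions survive, by choosing the embedding dimension. For untied embeddings without a bottleneck, Zhao et al. (2024) characterize the cross-entropy (CE) solution through a max-margin problem.

Tied embeddings behave differently. Noroozizadeh et al. (2025) found that models trained only on the edges of a graph develop embeddings that reflect multi-hop distances, which they call *geometric memory*. In a tied node2vec-style model (Grover & Leskovec, 2016), they observed that CE concentrates the embeddings on the top, or *Fiedler-like*, eigenvectors, although nothing constrains the rank.

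Behnia & Thrampoulidis (2026) explained this on the cycle. They proved that the tied optimum has rank 2 for sparse targets, and showed numerically that label smoothing moves it toward the positive part of the target. Their argument uses the circulant structure, which fixes the eigenvectors of the optimum in advance, and they leave other data structures open. It thus remained unclear whether the collapse needs symmetry, an underlying geometry, or sparse targets, and what sets the number of surviving directions.

The cycle is the connected 2-regular graph. In this paper we solve the problem asymptotically for almost every $d$-regular graph, for each fixed $d\ge3$ and each fixed smoothing strength $\epsilon\in[0,1)$. Secs. 2 and 3 give the setup and tools, Sec. 4 gives a heuristic derivation, and Sec. 5 states the results. With high probability:

1. The optimal centered Gram matrix is asymptotic, in nuclear norm, to a soft-thresholded adjacency matrix. It keeps $r\asymp n^{2/5}(\log n)^{3/5}$ Fiedler-like eigenvectors, with an explicit constant and explicit weights. Label smoothing changes only the constant.
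2. Its exact rank is at most $n^{7/10+o(1)}$. The collapse comes from the logit of each node with itself: for smoothed targets, removing that logit from the softmax forces rank $\Omega(n)$.
3. Around all but $o(n)$ nodes, centered inner products are a fixed decreasing function of graph distance, up to any fixed number of hops.

The exponent $2/5$ has appeared in another problem. Hastings (2000) and Aspelmeier & Moore (2004) predicted it for the ground-state dimension of vector spin glasses, and our heuristic resembles their balance of two energy costs. That problem is a Max-Cut-type semidefinite program, with a linear objective and a prescribed diagonal. For rigorous work on its rank, see Bhardwaj & Narayanan (2026) and arXiv:2612.48601. Here the objective is nonlinear and the diagonal is free.

We borrow two techniques. Building a feasible point by normalizing the rows of a spectral embedding follows Montanari & Sen (2016). Our random graph estimates use the local resampling of Bauerschmidt et al. (2019), and start from theorems of Huang & Yau (2024) and Huang et al. (2024a; 2024b).

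## 2 Setup

Fix $d\ge3$ and $\epsilon\in[0,1)$, and put $q=d-1$. Let $\mathcal G$ be a uniformly random simple $d$-regular graph on $n$ nodes, with $nd$ even and adjacency matrix $A$. With $J=\mathbf 1\mathbf 1^\top$, the target is
$$Y=(1-\epsilon)\frac Ad+\frac\epsilon nJ .$$
Tied embeddings $W$ produce logits $L=WW^\top$. We assume that there is no dimension bottleneck, so the problem is
$$\inf_{L\succeq0}\ \mathcal L(L),\qquad \mathcal L(L)=-\sum_{x,y}Y_{xy}\log\mathbb S(L)_{xy},\qquad \mathbb S(L)_{xy}=\frac{e^{L_{xy}}}{\sum_{y'}e^{L_{xy'}}}.\tag{1}$$

For a symmetric matrix $U$, write $\bar U=(I-J/n)U(I-J/n)$. Thus $\bar L$ is the Gram matrix of the mean-centered embeddings, which is the matrix that PCA sees. The nuclear norm is $\|\cdot\|_*$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

Let $H=A/\sqrt q$ have eigenvalues $\mu_0=d/\sqrt q\ge\mu_1\ge\dots\ge\mu_{n-1}$ and orthonormal eigenvectors $\mathbf u_i$, with $\mathbf u_0$ constant. Define
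$$\rho=\frac{2(1-\epsilon)\sqrt q}{d},\qquad c_d=\frac{2d(d-1)}{3\pi(d-2)^2},\qquad r=(c_dn)^{2/5}\Big(\frac{5(1-\rho)}{\rho}\log n\Big)^{3/5}.\tag{2}$$
Note that $0<\rho<1$. Finally, let $\delta=(r/(c_dn))^{2/3}\asymp(\log n/n)^{2/5}$, so that
$$r=c_d\,n\,\delta^{3/2},\qquad \rho\, r\delta=5(1-\rho)\log n.\tag{3}$$

## 3 Preliminaries

We do not assume that (1) attains its infimum, since the mean of the embeddings may diverge. The centered geometry always converges. To state this, define
$$\Phi(U)=\sum_{x,y}e^{U_{xy}}-n-\langle Y,U\rangle,\qquad \mathcal K=\{U=U^\top:\bar U\succeq0\}.\tag{4}$$

**Lemma 3.1 (The optimal geometry).** *If $\mathcal G$ is connected, then $\Phi$ has a unique minimizer $U^\star$ on $\mathcal K$, and $\Phi(U^\star)$ is the infimum in (1). Put $\bar L^\star=\overline{U^\star}$ and $T^\star_{xy}=e^{U^\star_{xy}}$. Along every minimizing sequence of (1), $\bar L\to\bar L^\star$ and $\mathbb S(L)\to T^\star$. Moreover,*
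$$T^\star\mathbf 1=\mathbf 1,\qquad T^\star-Y\succeq0,\qquad (T^\star-Y)\bar L^\star=0.\tag{5}$$

We next collect the known results that we use. Write $G(z)=(H-z)^{-1}$. Given a radius $R$, call a node *tree-like* if its radius-$R$ neighborhood is a tree. Call it *clean* if every node of that neighborhood is tree-like.

**Fact 1.** *There are a constant $\gamma>0$, an integer $R\asymp\log n$ with $n^{2\gamma}\le q^R\le n^{1/400}$, and an event $\Omega$ with $\mathbb P(\Omega^c)=O(n^{-9/10})$, on which the following hold.*

*(a) All but $O(n^{1/80})$ nodes are clean.*

*(b) Let $z=2-\delta\zeta$, where $\zeta$ is fixed and $\operatorname{Im}\zeta<0$. For every tree-like $x$ and every $y$,*
$$G_{xy}(z)=-\frac q{q-1}\,q^{-\operatorname{dist}(x,y)/2}+O(n^{-\gamma}).$$

*(c) $\|\mathbf u_i\|_\infty^2\le(\log n)^{O(1)}/n$ for every $i$.*

*(d) Every $\mu_i$ with $i\ge1$ is within $n^{-3/5}$ of the corresponding quantile of the Kesten–McKay density $(1+\frac1q-\frac{\mu^2}d)^{-1}\frac{\sqrt{4-\mu^2}}{2\pi}$ on $[-2,2]$.*

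Parts (a)–(c) come from Huang & Yau (2024, Prop. 2.1, Thm. 4.2, and the resulting delocalization bound); see also Huang et al. (2024a, Prop. 2.2, Thm. 2.4). Their local law approximates $G_{xy}$, with polynomially small error, by the resolvent of the tree extension of the neighborhoods of $x$ and $y$. Part (b) evaluates the tree resolvent at $z=2$, which costs a further $O(\sqrt\delta)$. Part (d) is Huang et al. (2024b, Thm. 1.1).

We measure eigenvalues from the spectral edge by $s_i=(2-\mu_i)/\delta$. By (d) and (3), $s_1\ge-o(1)$. Also, for $s\geq 0$, the count $\#\{i\ge1:s_i\le s\}$ is at most $Cr(1+s)^{3/2}$, and it equals $(s^{3/2}+o(1))r$ when $s$ is fixed. Hence on $\Omega$, for every continuous $f$ with $|f(s)|\le C(1+|s|)^{-2}$,
$$\frac1r\sum_{i\ge0}f(s_i)\longrightarrow\int f\,d\nu,\qquad \nu(ds)=\tfrac32\sqrt s\,ds\ \text{ on }[0,\infty).\tag{6}$$

## 4 Warm-up: Correcting the Quadratic Proxy

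This section is heuristic and is not used in the proofs.

Expanding CE around zero logits predicts that $\bar L$ is proportional to the positive part of $\bar Y$, which has rank about $n/2$. This expansion treats the diagonal logits as small, but they are the squared norms of the embeddings.

Suppose instead that $L$ is centered, that $L_{xx}\approx t$, and that only the off-diagonal logits are small. Then the softmax denominator is about $e^{L_{xx}}+n+\frac12\sum_yL_{xy}^2$. Let $p=e^t/(e^t+n)$ be the probability that a node assigns to itself. Up to a constant, the loss is approximately
$$p\operatorname{tr}L+\frac{1-p}{2n}\|L\|_F^2-\langle Y,L\rangle .\tag{7}$$
The self-logit therefore acts as weight decay of strength $p$. The minimizer of (7) over $L\succeq0$ is the soft-thresholded matrix $\frac n{1-p}(\bar Y-pI)_+$.

The strength $p$ is not free. For it to stay away from $0$ and $1$, we need $t\approx\log n$, and so
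$$\sum_i(\lambda_i(\bar Y)-p)_+\approx(1-p)\log n.$$
The right side is tiny compared with $n$, which pushes $p$ up to the spectral edge $\rho$. The square-root density at the edge then gives (3), and hence (2).

## 5 CE Loss

### 5.1 The Optimal Spectrum

The prediction of Sec. 4 is
$$L_0=\frac{n\rho}{2(1-\rho)}\sum_{i\ge1}\big(\mu_i-(2-\delta)\big)_+\,\mathbf u_i\mathbf u_i^\top.\tag{8}$$
Our main result shows that it is correct for the exact loss.

**Theorem 5.1.** *Fix $d\ge3$ and $\epsilon\in[0,1)$. W.h.p. over the random $d$-regular graph, $\|L_0\|_*=(1+o(1))\,n\log n$ and*
$$\|\bar L^\star-L_0\|_*=o(n\log n).$$
*The same estimate holds for $\bar L$, uniformly over all $L\succeq0$ whose loss is within $n^{3/5}$ of the infimum in (1).*

Since the trace of a centered Gram matrix measures total variance, the theorem determines the outcome of PCA.

**Corollary 5.2.** *In the same setting, w.h.p. a $1-o(1)$ fraction of the variance of the optimal embeddings lies in the span of $\mathbf u_1,\dots,\mathbf u_{\lfloor r\rfloor}$. The eigenvalues $\ell_1\ge\ell_2\ge\cdots$ of $\bar L^\star$ satisfy*
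$$\sum_i\Big|\ell_i-\frac{5n\log n}{2r}\Big(1-(i/r)^{2/3}\Big)_+\Big|=o(n\log n).$$
*In particular, for $a\in[0,1]$, the top $\lfloor ar\rfloor$ principal components explain a fraction $\frac52a-\frac32a^{5/3}+o(1)$ of the variance.*

The proof matches a lower and an upper bound on the loss to precision $o(n\delta\log n)$. The lower bound uses the fact that entrywise powers of a positive semidefinite (PSD) matrix are PSD. This lets us keep the quadratic term of the exponential without assuming that the logits are small.

For the upper bound, we normalize the rows of a spectral embedding close to (8). We show that their norms have relative variance $O(1/r)$, and that distant rows are nearly orthogonal after a few are discarded. Since $1/r\asymp\delta/\log n$, normalization is negligible by a single factor of $\log n$. The variance bound must therefore be proved without the usual polylogarithmic losses. Details are in App. A.2–A.6.

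### 5.2 Rank Collapse and Geometric Memory

Nuclear-norm convergence does not count very small eigenvalues. The optimality conditions (5) show that almost all eigenvalues are exactly zero.

**Theorem 5.3.** *In the setting of Thm. 5.1, w.h.p.*
$$(1-o(1))\,r\ \le\ \operatorname{rank}\bar L^\star\ \le\ n^{7/10}(\log n)^{O(1)}.$$
*For all but $o(n)$ nodes $x$, the prediction $T^\star_{x\cdot}$ is within $o(1)$ in total variation of the distribution that puts mass $\rho$ on $x$ and spreads mass $1-\rho$ uniformly.*

**Remark 5.4.** The self-logit is essential. Let $\epsilon>0$, remove $y=x$ from both the softmax and the target, and renormalize the target. With $\Delta=\log(1+\frac{(1-\epsilon)n}{\epsilon d})$, the PSD matrix $\Delta(A+dI)$ fits exactly. Hence every minimizer equals $\Delta A$ plus a diagonal matrix plus a multiple of $J$. A greedy choice gives an induced matching with at least $n/(4d)$ edges. On its nodes, $\Delta A$ plus a diagonal matrix is block diagonal with nonzero blocks. Every minimizer therefore has centered rank at least $n/(4d)-2$.

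By Thm. 5.3, the optimal model typically gives vanishing probability to the true neighbors of a node. Its geometry nevertheless records both the edges and longer paths. Define the strictly decreasing sequence
$$\phi_k=\Big(1+\frac{d-2}{d}\,k\Big)q^{-k/2}.\tag{9}$$
This is the spherical function of the $d$-regular tree at its spectral edge. It also describes the local covariance of individual edge eigenvectors (He et al., 2025).

**Corollary 5.5.** *In the setting of Thm. 5.1, fix $k\ge1$. W.h.p., for all but $o(n)$ targets $y$ and every $x$ within distance $k$ of $y$,*
$$\bar L^\star_{xy}=\big(\phi_{\operatorname{dist}(x,y)}+o(1)\big)\log n .$$
*Starting from any such $x$, repeatedly moving to the neighbor $x'$ that maximizes $\bar L^\star_{x'y}$ reaches $y$ along a shortest path.*

## 6 Discussion and Limitations

On random regular graphs, tied CE performs a spectral embedding and chooses its own dimension. This requires neither symmetry nor sparse targets.

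We determine the effective dimension sharply, but not the exact rank. We expect the rank to be $(1+o(1))r$ as well, and Thm. 5.3 falls short of this. Our results concern global optima and near-optima, and do not describe the trajectory of gradient descent. They are asymptotic with $d$ and $\epsilon$ fixed, and the errors may decay slowly. Irregular graphs, and navigation over a growing number of hops, remain open.

## A Proofs

Constants $C$ do not depend on $n$. The relevant scale of the loss is
$$E=n\delta\log n\asymp n^{3/5}(\log n)^{7/5}.$$
We write $\psi(u)=e^u-1-u\ge0$, and note that $|u|\le1+\psi(u)$. For $L\succeq0$ and an orthogonal projection $\Pi$, Cauchy–Schwarz applied to $L-\Pi L\Pi=(I-\Pi)L+\Pi L(I-\Pi)$ gives
$$\|L-\Pi L\Pi\|_*\le2\big(\operatorname{tr}L\cdot\operatorname{tr}((I-\Pi)L)\big)^{1/2}.\tag{10}$$

### A.1 Proof of Lem. 3.1

The function $\Phi$ is strictly convex on the closed convex cone $\mathcal K$. Suppose it is bounded above along a ray with direction $D\in\mathcal K$. Then $D\le0$ entrywise and $\langle Y,D\rangle\ge0$, so $D$ vanishes on edges. Since $D_{xx}+D_{yy}-2D_{xy}\ge0$, its diagonal vanishes too. Thus $-2D_{xy}$ is the squared distance between Gram vectors of $\bar D$, and connectivity gives $D=0$. Hence $\Phi$ has compact sublevel sets on $\mathcal K$ and a unique minimizer.

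The gradient $T^\star-Y$ lies in the dual cone of $\mathcal K$ and is orthogonal to $U^\star$. Since $\mathcal K$ contains all PSD matrices and all matrices $\beta\mathbf 1^\top+\mathbf 1\beta^\top$, this gives (5).

We now compare the two objectives. The inequality $\log Z\le Z-1$ gives, for symmetric $L$ and real $a$,
$$\mathcal L(L)=\mathcal L(L+aJ)\le\Phi(L+aJ).$$
Write $U^\star=\bar L^\star+\beta\mathbf 1^\top+\mathbf 1\beta^\top$. For $a>0$, the matrix $U^\star+aJ+\beta\beta^\top/a$ is PSD, and its loss is at most $\Phi(U^\star+\beta\beta^\top/a)$. Letting $a\to\infty$ gives $\inf\mathcal L\le\Phi(U^\star)$.

Conversely, for $L\succeq0$, put $U(L)_{xy}=\frac12\log(\mathbb S(L)_{xy}\mathbb S(L)_{yx})$. Then $\overline{U(L)}=\bar L$, and symmetry of $Y$ gives
$$\mathcal L(L)=\Phi(U(L))+\frac12\sum_{x,y}\Big(\sqrt{\mathbb S(L)_{xy}}-\sqrt{\mathbb S(L)_{yx}}\Big)^2.\tag{11}$$
So the infima agree. Along a minimizing sequence, $U(L)\to U^\star$ and the last sum tends to zero, which proves both convergence claims. ∎

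Call $U\in\mathcal K$ *normalized* if $\sum_{x,y}e^{U_{xy}}\le n$ and $U_{xx}\le0$ for all $x$. Both $U^\star$ and every $U(L)$ are normalized.

### A.2 A Decomposition of the Loss

Let $A_k$ count non-backtracking walks of length $k$. Its row sums are $d_0=1$ and $d_k=dq^{k-1}$. We have $A_k=P_k(H)$ for a polynomial $P_k$, determined by $A_2=A^2-dI$ and $A_{k+1}=AA_k-qA_{k-1}$ for $k\ge2$. This recursion gives $P_k(2)=d_k\phi_k$.

Fix an integer $k_0\ge1$, and let $\mathcal N$ be the set of ordered pairs at distance at most $k_0$, including the diagonal. Define
$$p_k=\frac\alpha ne^{t\phi_k},\qquad Q=\sum_{k=0}^{k_0}p_kA_k,\qquad h(\mu)=\sum_{k=0}^{k_0}p_kP_k(\mu)-\frac\rho2\mu ,$$
where $\alpha$ and $t$ are chosen so that $\alpha+\sum_kp_kd_k=1$ and $h(2-\delta)=0$.

Such a choice exists. Put $t=\log n+\tau$ with $\tau$ bounded, and solve the first equation for $\alpha$. Then $p_k=O(n^{\phi_1-1})=o(1)$ for $k\ge1$, and $h(2-\delta)=e^\tau/(1+e^\tau)-\rho+o(1)$. The intermediate value theorem gives a solution with
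$$t=\log n+O(1),\qquad p_0\to\rho,\qquad \alpha\to1-\rho.$$

The support of $Q$ is $\mathcal N$. The matrix $M=Q+\frac\alpha nJ-Y$ satisfies $M\mathbf 1=0$. Since $h'=-\rho/2+o(1)$ uniformly on bounded intervals,
$$M\mathbf u_i=(1+o(1))\,\frac{\rho\delta}2\,(s_i-1)\,\mathbf u_i\qquad\text{uniformly in }i\ge1.\tag{12}$$

Now let $U_{xy}=\log\frac\alpha n+\beta_x+\beta_y+L_{xy}$ with $L$ symmetric. Substituting $-Y=M-Q-\frac\alpha nJ$ in (4) gives the identity
$$\Phi(U)=\Phi_0+\sum_{\mathcal N}Q_{xy}\,\psi(U_{xy}-\log Q_{xy})+\Big[\sum_{\mathcal N^c}e^{U_{xy}}-\alpha n-2\alpha\sum_x\beta_x-\frac\alpha n\langle J,L\rangle\Big]+\langle M,L\rangle,\tag{13}$$
where $\Phi_0=-\sum_{\mathcal N}Q_{xy}\log Q_{xy}-\alpha n\log\frac\alpha n$.

Finally, $f_*(s)=(1-s)_+$ has $\int f_*\,d\nu=\frac25$ and $\int f_*^2\,d\nu=\frac8{35}$. By (3) and (6), on $\Omega$,
$$\operatorname{rank}L_0\sim r,\qquad \operatorname{tr}L_0\sim n\log n,\qquad \frac\alpha{2n}\|L_0\|_F^2\sim\frac\rho7E,\qquad \|L_0\|_{\rm op}=O(n\delta).\tag{14}$$

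### A.3 The Lower Bound

**Proposition A.1.** *Fix $k_0$. On $\Omega$, the following holds uniformly over normalized $U\in\mathcal K$ with $\Phi(U)\le\Phi_0$. There is $L'\succeq0$ such that*
$$\operatorname{tr}L'\le\operatorname{tr}\bar U\le(1+o(1))\,n\log n,\qquad \|\bar U-L'\|_*=o(n\log n),$$
$$\Phi(U)\ge\Phi_0-\frac\rho7E+\frac\alpha{2n}\|L'-L_0\|_F^2-o(E).$$

*Proof.* Write $U$ as in (13) with $L=\bar U$, so that $\langle J,L\rangle=0$. Put $\theta_x=\sqrt{\alpha/n}\,e^{\beta_x}$. Then $e^{U_{xy}}=\theta_x\theta_ye^{L_{xy}}$.

*Step 1: distant pairs.* Every entrywise power of $L$ is PSD, so $(\sum\theta_x)^2\le\sum e^{U_{xy}}\le n$. Also $\theta_x^2\le e^{U_{xx}}\le1$. Hence
$$\sum_{\mathcal N}\theta_x\theta_y\le C\sum_x\theta_x^2\le C\sqrt n.$$
The polynomial $\pi(l)=1+l+l^2/2+l^3/6$ satisfies $\pi(l)\le e^l$ and $\pi(l)\le e^l/n+C\log^3n$ for all real $l$. Use the first inequality on $\mathcal N^c$ and the second on $\mathcal N$. The linear and cubic terms have nonnegative sums over all pairs, so
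$$\begin{aligned}\sum_{\mathcal N^c}e^{U_{xy}}&\ge\sum_{x,y}\theta_x\theta_y\pi(L_{xy})-C\sqrt n\log^3n\\&\ge\Big(\sum_x\theta_x\Big)^2+\frac12\sum_{x,y}\theta_x\theta_yL_{xy}^2-o(E).\end{aligned}$$
Furthermore,
$$\Big(\sum_x\theta_x\Big)^2\ge\alpha\Big(2\sum_xe^{\beta_x}-n\Big)=\alpha n+2\alpha\sum_x\beta_x+2\alpha\sum_x\psi(\beta_x).$$

Put $\tau_x=U_{xx}-\log Q_{xx}$ and $\Psi=\sum_x(\psi(\beta_x)+\psi(\tau_x))$. Keep only the diagonal terms of the first sum in (13). For a constant $c_0>0$, we obtain
$$\Phi(U)-\Phi_0\ge c_0\Psi+\frac\alpha{2n}\sum_{x,y}e^{\beta_x+\beta_y}L_{xy}^2+\langle M,L\rangle-o(E).\tag{15}$$

*Step 2: the trace.* Since $Q_{xx}=p_0+o(1)$, we have $\tau_x=2\beta_x+L_{xx}-t+o(1)$. So every set $\mathcal D$ of nodes satisfies
$$\sum_{x\in\mathcal D}L_{xx}\le(t+4)|\mathcal D|+2\Psi.\tag{16}$$
By (12), $M\succeq-C\delta I$. The left side of (15) is nonpositive, so
$$c_0\Psi\le C\delta\big((t+4)n+2\Psi\big)+o(E).$$
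Thus $\Psi=O(E)$, and (16) gives the trace bound.

*Step 3: completing the square.* Let $\mathcal D=\{x:\beta_x<-1/t\}$. Then $|\mathcal D|\le Ct^2\Psi=o(n)$. Obtain $L'$ from $L$ by zeroing the rows and columns in $\mathcal D$. By (10) and (16), $\|L-L'\|_*=o(n\log n)$.

By (8) and (12), $M\succeq-\frac\alpha nL_0-o(\delta)I$. With (14), this gives $\langle M,L\rangle\ge-\frac\alpha n\langle L_0,L'\rangle-o(E)$. Now (15) yields
$$0\ge\Phi(U)-\Phi_0\ge\frac\alpha{2n}\Big(e^{-2/t}\|L'\|_F^2-2\langle L_0,L'\rangle\Big)-o(E).$$
By Cauchy–Schwarz and (14), this forces $\|L'\|_F^2=O(nE)$. Replacing $e^{-2/t}$ by $1$ therefore costs $o(E)$. Completing the square and using (14) finishes the proof. ∎

### A.4 The Upper Bound

A *filter* is a nonzero finite sum $F(s)=\sum_j\lambda_j/(s-\zeta_j)$ with $\operatorname{Im}\zeta_j<0$ and $F(s)=O(|s|^{-2})$ at infinity. Given a filter, put
$$f=|F|^2,\qquad S=\frac{2I-H}{\delta},\qquad X=\frac{n\,f(S)}{\operatorname{tr}f(S)}\succeq0 .$$

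For every $\eta>0$, there is a filter with
$$\big|F(s)-\sqrt{f_*(s)}\big|\le\eta\,(1+s)^{-2}\qquad(s\ge0).\tag{17}$$
To see this, note that the functions $1/(s-\zeta)$ with $\operatorname{Im}\zeta<0$ span a dense subspace of $C_0([0,\infty))$. Indeed, a measure annihilating them has zero Stieltjes transform on the connected set $\mathbb C\setminus[0,\infty)$, and so is zero. Now approximate $(s+i)(s+2i)\sqrt{f_*(s)}$ uniformly, using poles other than $-i$ and $-2i$, and divide by $(s+i)(s+2i)$.

The following random graph estimate is proved in App. A.6.

**Proposition A.2.** *Fix a filter and a sufficiently large constant $k_0$. W.h.p. there is a set $\mathcal B$ of $o(n\delta)$ nodes, containing all nodes that are not clean, with the following properties.*

*(i) $\max_{x\notin\mathcal B}|X_{xx}-1|=o(1)$, and*
$$\sum_x(X_{xx}-1)^2+\sum_{(x,y)\in\mathcal N,\ x\notin\mathcal B}\big(X_{xy}-\phi_{\operatorname{dist}(x,y)}\big)^2=o(n\delta).$$

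*(ii) Let $x,y\notin\mathcal B$. If $\operatorname{dist}(x,y)>k_0$, then $|X_{xy}|\le1/4$. If $\operatorname{dist}(x,y)>C\log\log n$, then $|X_{xy}|\le(\log n)^{-2}$.*

**Proposition A.3.** *For every $\kappa>0$ there is $k_0$ such that, w.h.p., $\Phi(U^\star)\le\Phi_0-(\rho/7-\kappa)E$.*

*Proof.* Take a filter satisfying (17), and take $k_0$ and $\mathcal B$ from Prop. A.2. Write $X=VV^\top$. Obtain $\hat V$ by zeroing the rows in $\mathcal B$ and scaling all other rows to unit length. Put $\hat X=\hat V\hat V^\top$. We evaluate (13) at $\beta=0$ and $L=t\hat X$.

*Nearby pairs.* Each pair in $\mathcal N$ that meets $\mathcal B$ contributes $O(\log n)$, for a total of $o(E)$. Any other pair, at distance $k$, contributes $p_k\psi(tw)$ with $w=\hat X_{xy}-\phi_k$. This is zero if $k=0$. For $k\ge1$ it is at most $Cw^2$, by the following two cases.

- If $w\le(1-\phi_k)/2$, then $p_k\psi(tw)\le p_kt^2w^2e^{tw_+}\le Ct^2n^{-(1-\phi_k)/2}w^2$.
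- Otherwise, $p_k\psi(tw)\le p_ke^{t(1-\phi_k)}=p_0\le Cw^2$.

Since $|\hat X_{xy}-X_{xy}|\le C(|X_{xx}-1|+|X_{yy}-1|)$, part (i) bounds the total by $o(E)$.

*Distant pairs.* At most $n(\log n)^{O(1)}$ pairs have distance between $k_0+1$ and $C\log\log n$. Each has $\hat X_{xy}\le1/2$, and hence $e^{U_{xy}}\le Cn^{-1/2}$. Their total is $o(E)$.

All other pairs in $\mathcal N^c$ have $L_{xy}=o(1)$, so $e^{L_{xy}}\le1+L_{xy}+\frac{1+o(1)}2L_{xy}^2$. This quadratic is positive on $\mathbb R$, so we may extend its sum to all pairs. Also $\|\hat X\|_F\le(1+o(1))\|X\|_F$. The bracket in (13) is therefore at most
$$(1+o(1))\frac{\alpha t^2}{2n}\|X\|_F^2+o(E).$$

*The linear term.* Part (i) gives
$$\|\hat V-V\|_F^2\le\sum_x(X_{xx}-1)^2+\sum_{x\in\mathcal B}X_{xx}=o(n\delta).$$
By (6) and (12), $\|MV\|_F^2=\langle M^2,X\rangle=O(n\delta^2)$. Hence
$$t\,|\langle M,\hat X-X\rangle|\le2t\|MV\|_F\|\hat V-V\|_F+Ct\|\hat V-V\|_F^2=o(E).$$

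*The total.* Evaluate $t\langle M,X\rangle$ and $\|X\|_F^2$ using (3), (6) and (12). This gives
$$\Phi(U^\star)-\Phi_0\le\frac{\rho E}2\left[\frac{\int(s-1)f\,d\nu}{\int f\,d\nu}+\frac{\int f^2\,d\nu}{5\big(\int f\,d\nu\big)^2}\right]+o(E).$$
As $\eta\to0$ in (17), the bracket tends to $-\frac47+\frac27=-\frac27$. Choose $\eta$ small enough. ∎

### A.5 Proofs of the Results in Sec. 5

**Proof of Thm. 5.1.** Fix a small $\kappa>0$ and take $k_0$ from Prop. A.3. Let $U$ be either $U^\star$ or $U(L)$ for a near-minimizer $L$. By (11) and $n^{3/5}=o(E)$,
$$\Phi(U)\le\Phi_0-(\rho/7-\kappa-o(1))E.$$
Prop. A.1 and (3) then give
$$\|L'-L_0\|_F\le C\sqrt\kappa\,\frac{n\log n}{\sqrt r}.$$
Here and in the rest of this proof, $C$ depends only on $d$ and $\epsilon$.

Let $\Pi$ project onto the range of $L_0$, which has dimension $(1+o(1))r$. Cauchy–Schwarz gives $\|\Pi L'\Pi-L_0\|_*\le C\sqrt\kappa\,n\log n$. Since $\operatorname{tr}L'\le(1+o(1))\operatorname{tr}L_0$, it follows that $\operatorname{tr}((I-\Pi)L')\le C\sqrt\kappa\,n\log n$. By (10),
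$$\|\bar U-L_0\|_*\le C\kappa^{1/4}\,n\log n$$
w.h.p. As $\kappa$ is arbitrary, this and (14) prove the theorem. ∎

**Proof of Cor. 5.2.** By (3), the eigenvalue of $L_0$ on $\mathbf u_i$ is $\frac{5n\log n}{2r}(1-s_i)_+$ for $i\ge1$. By Fact 1(d), $s_i=(i/r)^{2/3}+o(1)$ uniformly for $1\le i\le2r$. The $\ell^1$ distance between the ordered spectra of two symmetric matrices is at most their nuclear-norm distance. The claims now follow from Thm. 5.1 by summing over $i$. ∎

**Proof of Thm. 5.3.** The lower bound on the rank follows from Cor. 5.2.

For the remaining claims, take $k_0$ from Prop. A.3 with $\kappa=\rho/7$, so that $\Phi(U^\star)\le\Phi_0$. Both $Q^\circ=Q+\frac\alpha nJ$ and $T^\star$ are symmetric stochastic matrices. Hence
$$\Phi(U^\star)=-\sum_{x,y}Q^\circ_{xy}\log Q^\circ_{xy}+\sum_x\mathrm{KL}(Q^\circ_{x\cdot}\,\|\,T^\star_{x\cdot})+\langle M,\bar L^\star\rangle .$$
The first term is $\Phi_0+O(\log n)$, since each of the $O(n)$ pairs in $\mathcal N$ contributes a discrepancy $O(n^{-1}\log n)$. The last term is at least $-C\delta\operatorname{tr}\bar L^\star\ge-CE$.

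Put $\Delta_x=\sum_y|T^\star_{xy}-Q^\circ_{xy}|$ and $\sigma=\sqrt{\delta\log n}$. Pinsker's inequality gives
$$\sum_x\Delta_x^2\le CE=Cn\sigma^2=o(n).$$
This proves the claim about predictions.

By diagonal dominance, $T^\star-Q^\circ\succeq-\operatorname{diag}(\Delta_x)$. So (5) implies $v^\top Mv\le\sum_x\Delta_xv_x^2$ for every $v$ in the range of $\bar L^\star$. Such $v$ are orthogonal to $\mathbf 1$, and (12) gives
$$v^\top Dv\le v^\top Zv,\qquad D=|2I-H|+\sigma I,\qquad Z=C\operatorname{diag}(\Delta_x+\sigma).$$
We finish with the Birman–Schwinger counting argument. The matrix $D^{-1/2}ZD^{-1/2}$ has at least $\operatorname{rank}\bar L^\star$ eigenvalues that are at least $1$. Thus
$$\operatorname{rank}\bar L^\star\le\operatorname{tr}(D^{-1}ZD^{-1}Z)\le\operatorname{tr}(Z^2D^{-2})\le Cn\sigma^2\max_x(D^{-2})_{xx}.$$
Facts 1(c) and 1(d) give
$$(D^{-2})_{xx}\le\frac{(\log n)^{O(1)}}n\sum_i\big(|2-\mu_i|+\sigma\big)^{-2}\le(\log n)^{O(1)}\sigma^{-1/2}.$$
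Since $n\sigma^{3/2}=n^{7/10}(\log n)^{O(1)}$, the upper bound follows. ∎

**Proof of Cor. 5.5.** Given $\kappa>0$, Thm. 5.1, (6) and (17) provide a filter with $\|\bar L^\star/\log n-X\|_*\le\kappa n$ w.h.p.

A symmetric matrix $D$ satisfies $2|D_{xy}|\le|D|_{xx}+|D|_{yy}$, where $|D|=(D^2)^{1/2}$. So the sum of $|D_{xy}|$ over pairs at distance at most $k+1$ is at most $C\|D\|_*$, with $C$ depending only on $d$ and $k$. Apply Prop. A.2(i) with $k_0\ge k+1$ to get
$$\sum_{y\notin\mathcal B}\ \sum_{x:\operatorname{dist}(x,y)\le k+1}\Big|\frac{\bar L^\star_{xy}}{\log n}-\phi_{\operatorname{dist}(x,y)}\Big|\le C\kappa n+o(n).$$
Since $\kappa$ is arbitrary, Markov's inequality gives the estimate up to distance $k+1$ for all but $o(n)$ targets. As $\phi_0>\dots>\phi_{k+1}$, each greedy step reduces the distance by one. ∎

### A.6 Proof of Prop. A.2

Let $z=2-\delta\zeta$ with fixed $\zeta$ and $\operatorname{Im}\zeta<0$, and write $G=G(z)$. By (6), on $\Omega$,
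$$\sum_{x,y}|G_{xy}|^2=\sum_i|\mu_i-z|^{-2}\le Cn\delta^{-1/2}.\tag{18}$$
For a set $I$ of nodes, let $G^{(I)}$ be the resolvent after deleting $I$. We use the Schur complement identities
$$G^{(I)}_{ya}=G_{ya}-G_{yI}(G_{II})^{-1}G_{Ia},\tag{19}$$
$$\frac1{G_{xx}}=-z-\frac1q\sum_{a,a'\sim x}G^{(x)}_{aa'},\qquad G_{xy}=-\frac{G_{xx}}{\sqrt q}\sum_{a\sim x}G^{(x)}_{ay}\quad(y\ne x).\tag{20}$$

The first lemma says that deleting a node nearly decouples its branches. For paths of length two, a bound of this type appears in Huang et al. (2024a, Prop. 5.1).

**Lemma A.4.** *Fix $k\ge2$. Summing over non-backtracking walks $(y,\dots,x,a)$ of length $k$ with $x$ clean,*
$$\mathbb E\Big[1_\Omega\sum|G^{(x)}_{ya}|^2\Big]\le C\delta^{-1/2}.$$

*Proof.* Put the uniform measure on triples consisting of a graph, a non-backtracking walk $(y,\dots,x,a)$ of length $k$, and a directed edge $(b,c)$. Every graph has the same number of triples.

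Call a triple *admissible* if the graph is in $\Omega$, both $x$ and $b$ are clean, and $\operatorname{dist}(x,b)>3R$. Given a graph in $\Omega$ and a walk with $x$ clean, at least half of the edges give admissible triples.

Switch an admissible triple by replacing the edges $xa,bc$ with $xc,ba$. The output is the new graph, the walk $(y,\dots,x,c)$, and the edge $(b,a)$. Repeating the operation recovers the input, so this map is injective. Tildes denote quantities of the new graph. In it, $x$ and $b$ are still tree-like and are more than $R$ apart.

Deleting $x$ and $b$ leaves the same graph before and after the switch, so $G^{(xb)}=\tilde G^{(xb)}$. By (19) and Fact 1(b),
$$|G^{(x)}_{ya}-G^{(xb)}_{ya}|\le C|G^{(x)}_{yb}|\le C(|G_{yb}|+|G_{xb}|).$$
If the new graph is in $\Omega$, then its resolvent block on $\{x,b\}$ is $-\frac q{q-1}$ times the identity, up to $o(1)$. So (19) gives
$$|\tilde G^{(xb)}_{ya}|\le C\big(|\tilde G_{ya}|+|\tilde G_{xa}|+|\tilde G_{yb}|+|\tilde G_{xb}|\big).$$

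Each entry on these right sides joins a node of the walk to an end of the directed edge, in the input or in the output. Given the graph, such a pair is uniform under our measure. By injectivity and (18), these terms contribute $O(\delta^{-1/2}/n)$ to the mean square.

Outputs outside $\Omega$ have probability $O(n^{-9/10})=O(\delta^{-1/2}/n)$, and $|G^{(x)}_{ya}|\le C$ on admissible triples. Multiplying by the $O(n)$ walks proves the lemma. ∎

**Lemma A.5.** *Fix $k\ge0$. Let $\bar G_k$ be the mean of $G_{xy}$ over pairs at distance $k$ with $x$ clean. Summing over these pairs,*
$$\mathbb E\Big[1_\Omega\sum|G_{xy}-\bar G_k|^2\Big]\le C\delta^{-1/2}.$$

*Proof.* Work on $\Omega$. For a directed edge $(x,a)$, put $g_{xa}=G^{(x)}_{aa}$ if $x$ is clean, and $g_{xa}=-1$ otherwise. Fact 1(b) and (19) give $g_{xa}=-1+O(n^{-\gamma})$.

If $x$ and all its neighbors are clean, let $\omega_x$ be the maximum of $|G^{(x)}_{aa'}|$ over distinct neighbors $a,a'$. Otherwise put $\omega_x=1$. By Lem. A.4 and Fact 1(a), $\mathbb E[1_\Omega\|\omega\|^2]\le C\delta^{-1/2}$.

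Let $(Bg)_{yx}=q^{-1}\sum_{a\sim x,\,a\ne y}g_{xa}$. Applying (20) in the graph with $y$ deleted, and then (19), gives
$$1/g_{yx}=-z-(Bg)_{yx}+O(\omega_x).$$
Write $g=\bar g+\xi$, where $\bar g$ is constant and $\xi$ has mean zero. Since $1/g_e-1/\bar g=-(1+O(n^{-\gamma}))\xi_e$ for each directed edge $e$,
$$(\xi-B\xi)_{yx}=\text{const}+O\big(\omega_x+n^{-\gamma}|\xi_{yx}|\big).\tag{21}$$

The matrix $B$ is doubly stochastic, so
$$\mathcal E:=\operatorname{Re}\langle\xi,\xi-B\xi\rangle=\frac1{2q}\sum_{y\to x\to a,\ a\ne y}|\xi_{yx}-\xi_{xa}|^2.$$
We claim that $\|\xi\|^2\le C\mathcal E$. Because $d\ge3$, the non-backtracking transitions through $x$ connect all $2d$ directed edges at $x$. Let $m(x)$ be the value of $\xi$ on one of these edges. Then
$$\sum_x\sum_{e\ni x}|\xi_e-m(x)|^2\le C\mathcal E,\qquad\text{and hence}\qquad \sum_{x\sim a}|m(x)-m(a)|^2\le C\mathcal E.$$
Since $\mu_1\le2+o(1)<\mu_0$, the spectral gap puts $m$ within $C\sqrt{\mathcal E}$ of a constant in $\ell^2$. The same then holds for $\xi$, which has mean zero. This proves the claim.

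Pairing (21) with $\xi$ now gives $\|\xi\|\le C\|\omega\|$. By (20), for clean $x$ and $a\sim x$,
$$\frac1{G_{xx}}=-z-\frac dq\,\bar g+O(\omega'_x),\qquad G_{xa}=-\frac{G_{xx}}{\sqrt q}\big(\bar g+O(\omega'_x)\big),$$
where $\omega'_x=\omega_x+\max_{a\sim x}|\xi_{xa}|$. The mean minimizes squared deviation, so this proves the cases $k=0,1$.

For a longer path $(y,\dots,x,a)$, use
$$G_{ya}=\frac{G_{yx}G_{xa}}{G_{xx}}+G^{(x)}_{ya},$$
together with Lem. A.4 and induction on $k$. By Fact 1(b), all factors are bounded and the denominator is bounded away from zero. Paths that start at a clean node and meet a node that is not clean contribute only $O(n^{1/80})$. ∎

We now turn to distant pairs. For the poles of the filter, put $z_j=2-\delta\zeta_j$. With $\mathbf e_x$ the standard basis vectors, define
$$v^j_x=\delta^{1/4}G(z_j)\mathbf e_x,\qquad N_x=\max_j\|v^j_x\|,\qquad \chi_{xy}=\max_{j,j'}|\langle v^j_x,v^{j'}_y\rangle| .$$
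We have $(S-\zeta_j)^{-1}=-\delta G(z_j)$, $\operatorname{tr}f(S)\asymp r$ and $\|G(z_j)\|_{\rm op}\le C/\delta$. Using also Fact 1(c) and (18), on $\Omega$,
$$|X_{xy}|\le C\chi_{xy},\qquad N_x\le\Lambda_n:=(\log n)^{C},\qquad \sum_x\chi_{xy}^2\le C\delta^{-3/2}N_y^2\le n^{3/5+o(1)}.\tag{22}$$
Moreover, $\|v_x^j\|^2=\sqrt\delta\,\operatorname{Im}G_{xx}(z_j)/\operatorname{Im}z_j$ has bounded average by (18). Recall that $\delta^{-3/2}\asymp n/r$. Lem. A.5 and Chebyshev's inequality give a constant $\Lambda_0$ with
$$\mathbb E\big[1_\Omega\,\#\{x:N_x>\Lambda_0\}\big]\le Cn/r.\tag{23}$$

**Lemma A.6.** *Suppose either that $\ell$ is a fixed positive integer and $\Lambda=\Lambda_0$, or that $1\le\ell=O(\log\log n)$ and $\Lambda=\Lambda_n$. There are $C_1,\gamma'>0$, independent of $\ell$, with the following property. Call a clean node $x$ exceptional if some $y$ with $\operatorname{dist}(x,y)>3\ell$ has*
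$$\chi_{xy}>C_1q^{-\ell/2}\Lambda(\Lambda+N_y)+n^{-\gamma'}.$$
*Then $\mathbb E[1_\Omega\,\#\{\text{exceptional nodes}\}]=O(n/r)$.*

*Proof.* Put $K=dq^\ell\le(\log n)^{O(1)}$. Consider the uniform measure on tuples consisting of a graph, a node $x$, an ordering of the $K$ non-backtracking walks of length $\ell+1$ from $x$, and $K$ directed edges $(b_i,c_i)$. Let $(l_i,a_i)$ be the last step of walk $i$.

A tuple is *admissible* if the graph is in $\Omega$ and $x,b_1,\dots,b_K$ are clean, with mutual distances greater than $3R$. For a clean $x$ in a graph of $\Omega$, at least half of the tuples are admissible.

For every $i$, replace $l_ia_i,b_ic_i$ with $l_ic_i,b_ia_i$. The output has walks ending in $(l_i,c_i)$ and directed edges $(b_i,a_i)$. As before, the map is injective. Call the output *typical* if:

1. its graph is in $\Omega$;
2. $\tilde N\le\Lambda$ at every switched node $l_i,a_i,b_i,c_i$;
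3. for every node $u$, fewer than ten indices $i$ have $\max(\tilde\chi_{a_iu},\tilde\chi_{b_iu})>n^{-1/10}$.

Consider a uniform tuple whose graph is in $\Omega$. Each switched node is uniform. So the second condition never fails if $\Lambda=\Lambda_n$, and it fails with probability $O(1/r)$ in the other case, by (23). The directed edges are independent and uniform. By (22), for given $u$, each index exceeds the threshold with probability at most $n^{-1/5+o(1)}$. The third condition therefore fails with probability at most
$$n\big(Kn^{-1/5+o(1)}\big)^{10}=n^{-1+o(1)}.$$
Thus atypical tuples have probability $O(1/r)$. By injectivity, it suffices to show that $x$ is not exceptional when the input is admissible and the output is typical.

*The vector at $x$.* Put $w=G(z_j)\mathbf e_x$. Obtain $w'$ by zeroing $w$ on the radius-$\ell$ ball around $x$. The equation $(H-z_j)w=\mathbf e_x$ gives
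$$\sqrt q\,(\tilde H-z_j)w'=\sum_i\Big[(w_{b_i}-w_{l_i})\mathbf e_{a_i}+(w_{a_i}-w_{c_i})\mathbf e_{b_i}+w_{c_i}\mathbf e_{l_i}-w_{b_i}\mathbf e_{c_i}\Big].$$
By Fact 1(b), $|w_{l_i}|+|w_{a_i}|\le Cq^{-\ell/2}$, $|w_{b_i}|+|w_{c_i}|\le Cn^{-\gamma}$ and $\|w-w'\|\le CK$. Applying $\delta^{1/4}\tilde G(z_j)$ gives
$$v^j_x=\sum_i\big(\alpha_i\tilde v^j_{a_i}+\alpha_i'\tilde v^j_{b_i}\big)+\text{error},\qquad |\alpha_i|+|\alpha_i'|\le Cq^{-\ell/2},$$
where the norm of the error is at most a negative power of $n$. By typicality and (22), there is $\gamma'>0$ such that, for every $u$ and $j'$,
$$|\langle v^j_x,\tilde v^{j'}_u\rangle|\le Cq^{-\ell/2}\Lambda\tilde N_u+n^{-2\gamma'}.\tag{24}$$

*The vector at $y$.* At $z_{j'}$, the resolvent identity reads
$$G\mathbf e_y=\tilde G\mathbf e_y+\tilde G(\tilde H-H)G\mathbf e_y .$$
The vector $(\tilde H-H)G\mathbf e_y$ is supported on the switched nodes. Its $\ell^1$ norm is at most
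$$C\sum_i\big(|G_{l_iy}|+|G_{a_iy}|+|G_{b_iy}|+|G_{c_iy}|\big)\le C\big(Kq^{-\ell}+1+Kn^{-\gamma}\big)\le C.$$
Here we used Fact 1(b): each $l_i$ and $a_i$ is at distance at least $2\ell$ from $y$, and at most one $b_i$ is within distance $R$ of $y$.

So $v^{j'}_y-\tilde v^{j'}_y$ is a combination of the vectors $\tilde v^{j'}_u$ at switched nodes, with coefficients of total size at most $C$. In particular, $\tilde N_y\le N_y+C\Lambda$. Applying (24) to each term gives the required bound on $\chi_{xy}$, with constants independent of $\ell$. ∎

**Proof of Prop. A.2.** By partial fractions, $X$ is a linear combination of the matrices $G(z_j)$ and their complex conjugates. The coefficients are $O(n\delta/r)=O(\delta^{-1/2})$. Fix $k$, and consider the pairs at distance $k$ with $x$ clean. By Lem. A.5, the squared deviations of $X_{xy}$ from their mean have expected sum $O(\delta^{-3/2})=O(n/r)$ on $\Omega$.

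To identify this mean, first average over all non-backtracking walks. By (6),
$$\frac{\langle A_k,X\rangle}{nd_k}=\frac{\sum_iP_k(\mu_i)f(s_i)}{d_k\sum_if(s_i)}=\phi_k+O(\delta).$$
All entries of $X$ are at most $(\log n)^{O(1)}$ in absolute value, by (22). Removing the $O(n^{1/80})$ starting nodes that are not clean thus changes the mean by $o(\delta)$. Those nodes also contribute $o(n/r)$ to the first sum in (i). Since $n\delta^2=o(n/r)$, the sums in (i), taken with all clean $x$ in the second sum, have expectation $O(n/r)$ on $\Omega$.

Now apply Lem. A.6 twice, together with $|X_{xy}|\le C\chi_{xy}$. First take $\Lambda=\Lambda_0$ and a constant $\ell$ large enough to give $|X_{xy}|\le1/4$ whenever $N_y\le\Lambda_0$, and require $k_0\ge3\ell$. Then take $\Lambda=\Lambda_n$ and $\ell=\lceil C\log\log n\rceil$, with $C$ large enough to give $|X_{xy}|\le(\log n)^{-2}$.

Let $\mathcal B$ consist of the nodes that are not clean, are exceptional in either application, have $N_x>\Lambda_0$, or have $|X_{xx}-1|>(\log n)^{-1/4}$. By Markov's inequality, w.h.p. the sums in (i) and the sizes of the first three classes are at most $(n/r)(\log n)^{1/4}$. The last class then has at most $(n/r)(\log n)^{3/4}$ nodes. By (3), $n\delta\asymp(n/r)\log n$, so all these quantities are $o(n\delta)$. This proves (i) and (ii). ∎
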